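# The sharp radius and the exact limits of sample robust multi-stage optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Shtern and Sturt (2023) solve multi-stage stochastic linear programs from data by surrounding each sample path with a ball. They bound the limiting optimal cost when the distribution is light-tailed and the radius is a prescribed power of the sample size. We replace this prescription by a condition that is necessary and sufficient, for every distribution with a finite second moment. We then determine what the method computes when the condition fails. Under a recourse assumption, it solves an information relaxation in which the future is revealed once the observed history becomes isolated in the data. For distributions with a density we obtain the full phase diagram, including the critical radii.

*Key words:* Stochastic programming. Robust optimization. Information relaxations. Phase transitions.

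## 1. Introduction

A planner who orders stock week after week may have no model of demand, only a record of past trajectories. Optimizing decision rules directly over that record fails. The first observation identifies the trajectory, and the rule then acts as if it knew the future. Bertsimas, Shtern and Sturt (2023), henceforth BSS, prevent this by charging each trajectory its worst cost over a ball of radius $\epsilon_N$.

Their main theorem places the limit points of the resulting optimal cost $\widehat J_N$ between two values $\underline J$ and $\bar J$ that bracket the true optimal cost $J^*$. For paths in $\mathbb R^d$, it requires
$$\mathbb E\exp(\|\xi\|^a)<\infty\ \text{ for some }a>1,\qquad \epsilon_N=\kappa N^{-1/\max\{3,d+1\}}.$$
BSS remark that faster decay is possible for many of their results. They do not determine how much robustness is needed, or what happens with less. This paper answers both questions.

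First, the bounds of BSS hold for all instances **if and only if** a vanishing fraction of the sample paths have an isolated history while their future is still uncertain (Theorem 1). This holds for every distribution with a second moment and needs no structural assumption beyond that of BSS. For a distribution with a density, the condition is $N\epsilon_N^{D}\to\infty$, where $D$ is the dimension of the path without its last observation. In the $R$-retailer application of BSS, the threshold is therefore $N^{-1/R}$, against the prescribed $N^{-1/(2R+1)}$.

Second, under a recourse assumption satisfied by all three inventory models of BSS, we find the limit of $\widehat J_N$ below the threshold (Theorems 2 and 3). As the radius shrinks faster, nonanticipativity is lost one stage at a time, starting from the end of the horizon. Successive losses are joined by continuous transitions at critical radii.

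Sections 2 and 3 set up the problem, Section 4 states the results, and Section 5 gives a rule for choosing the radius from data. Section 6 concludes. The longer proofs are in the appendices.

### 1.1. Related literature

The closest result is Theorem 1 of BSS. Their approach was extended to side information by Bertsimas, McCord and Sturt (2023) and applied to optimal stopping by Sturt (2023). In two-stage problems whose recourse decision sees all the uncertainty, any vanishing radius suffices under feasibility conditions (Bertsimas, Shtern and Sturt 2022, Dai and Ho 2026). The recourse decision there has no future to anticipate.

A second line of work estimates the law of the process in the nested distance, by smoothing (Pflug and Pichler 2016, Hou 2024) or by rounding to a grid (Backhoff et al. 2022, Acciaio and Hou 2024). These papers give sufficient bandwidths for other estimators. The number of samples per cell of histories already governs the bounds of Backhoff et al. (2022), and our lower bound finds a copy of their grid inside the uncertainty sets. Our equivalence is in the spirit of Devroye (1983), who characterized the consistent bandwidths for density estimation. We know of no earlier necessary and sufficient radius condition for the method of BSS, and no description of its limits below the threshold.

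Several tools are borrowed. Information relaxations were developed by Brown, Smith and Sun (2010). Testing causality by linear constraints that survive weak limits is standard in causal transport (Backhoff et al. 2017). Lemma 1 is a covering argument familiar from kernel regression (Devroye and Wagner 1980). Our critical case adapts the block and Poisson approximations used for random geometric graphs (Mitsche and Penrose 2021); here the blocks remain coupled through earlier decisions. Section 4.4 uses the link between adversarial risk and matchings (Bhagoji, Cullina and Mittal 2019).

### 1.2. Notation

Throughout, $\|\cdot\|$ is a fixed $\ell_p$-norm and $\mathbb E[Z;E]=\mathbb E[Z\mathbb 1_E]$. A path is $\zeta=(\zeta_1,\dots,\zeta_T)\in\mathbb R^d$, with $d\ge1$, $\zeta_t\in\mathbb R^{d_t}$ and $d_t\ge0$. Its history $\zeta_{[t]}=(\zeta_1,\dots,\zeta_t)$ has dimension $D_t=d_1+\dots+d_t$, with $D_0=0$.

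The process $\xi$ has law $\mathbb P$ and support $S$, and $\hat\xi^1,\hat\xi^2,\dots$ are independent copies. We write
$$S_r=\{\xi\in S:\|\xi\|\le r\},\qquad e_r(\xi)=(2+\|\xi\|)^2\,\mathbb 1\{\|\xi\|>r\}.$$
As in BSS, $\infty-\infty=\infty$. All our estimates bound $\widehat J_N$ by measurable quantities, so probabilities involving it may be read as outer probabilities.

We use the inequality of McDiarmid (1989). Suppose that changing one of $N$ independent inputs changes a function by at most $c/N$. Then the function deviates from its mean by more than $\delta$ with probability at most $2\exp(-2N\delta^2/c^2)$.

## 2. Problem Setting

The decision in stage $t$ lies in $\mathbb X_t$, a finite product of copies of $\mathbb R$ and $\mathbb Z$. Put $\mathbb X=\prod_t\mathbb X_t$. Let $\mathcal X$ be the set of Borel rules $x:\mathbb R^d\to\mathbb X$ whose block $x_t$ depends only on $\zeta_{[t-1]}$. An *instance* consists of these decision spaces and affine maps $c,A,b$. Set
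$$f(y,\zeta)=\begin{cases}c(\zeta)\cdot y,& A(\zeta)y\le b(\zeta),\\ +\infty,&\text{otherwise.}\end{cases}$$
The stochastic problem is
$$J^*=\inf_{x\in\mathcal X}\mathbb E f(x(\xi),\xi).\tag{1}$$
The planner knows $N$ sample paths and a convex Borel set $\Xi\supseteq S$.

## 3. The Robust Approach and Its Information Relaxations

Let $\mathcal U_N^j=\{\zeta\in\Xi:\|\zeta-\hat\xi^j\|\le\epsilon_N\}$. The sample robust problem of BSS is
$$\widehat J_N=\inf_{x\in\mathcal X}\frac1N\sum_{j=1}^N\sup_{\zeta\in\mathcal U_N^j}f(x(\zeta),\zeta).\tag{2}$$
Its value is nondecreasing in the radius. The bounds of BSS are
$$\underline J=\lim_{\rho\downarrow0}\ \inf\big\{\mathbb E[c(\xi)\cdot x(\xi);\tilde S]:\ \tilde S\subseteq\Xi,\ \mathbb P(\tilde S)\ge1-\rho,\ x\in\mathcal X\text{ feasible on }\tilde S\big\},$$
$$\bar J=\lim_{\rho\downarrow0}\ \inf\big\{\bar{\mathbb E}[c(\xi)\cdot x(\xi)]:\ x\in\mathcal X\text{ feasible at all }\zeta\in\Xi\text{ with }\operatorname{dist}(\zeta,S)\le\rho\big\},$$
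where $\bar{\mathbb E}g(\xi)=\lim_{\epsilon\downarrow0}\mathbb E\sup\{g(\zeta):\zeta\in\Xi,\|\zeta-\xi\|\le\epsilon\}$.

A *stopping time* is a Borel map $\tau:\mathbb R^d\to\{0,\dots,T\}$ such that $\{\tau\le t\}$ depends only on $\xi_{[t]}$. A planner who is told the whole path at time $\tau$ has the information
$$\xi^\tau_{[t]}=\big(\xi_{[t]},\ \xi\,\mathbb 1\{\tau\le t\}\big).$$
Let $\mathcal X^\tau$ be the set of rules for which each $x_{t+1}$ is a Borel function of $\xi^\tau_{[t]}$, and let
$$J(\tau)=\inf_{x\in\mathcal X^\tau}\mathbb Ef(x(\xi),\xi).$$
Constant times give $J(1)\le\dots\le J(T)=J^*$.

Call path $j$ *$t$-isolated* if $\|\hat\xi^i_{[t]}-\hat\xi^j_{[t]}\|>2\epsilon_N$ for all $i\le N$ with $i\ne j$. The ball of radius $\epsilon_N$ about its history is then disjoint from all other such balls, so $x_{t+1}$ can be tailored to that path. With $\xi'$ an independent copy of $\xi$, put
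$$m_t(\xi,\rho)=\mathbb P\big(\|\xi'_{[t]}-\xi_{[t]}\|\le\rho\mid\xi\big).$$

**Definition 1.** The radii are *crowded before* $\tau$ if, for each $t<T$, $Nm_t(\xi,\epsilon_N)\to\infty$ in probability on $\{t<\tau\}$. They are *sparse from* $\tau$ if, for each $t<T$, $Nm_t(\xi,\epsilon_N)\to0$ in probability on $\{t\ge\tau\}$.

Finally, let $\tau^*$ be the first $t$ at which the conditional law of $\xi$ given $\xi_{[t]}$ is a point mass. Revealing the path at that time adds nothing: $\xi^{\tau^*}_{[t]}$ is almost surely a Borel function of $\xi_{[t]}$. Hence every rule in $\mathcal X^{\tau^*}$ agrees almost surely with a rule in $\mathcal X$.

## 4. Asymptotic Behavior of the Optimal Cost

### 4.1. Assumptions

The first two assumptions weaken those of BSS.

**Assumption 1.** $\mathbb E\|\xi\|^2<\infty$.

**Assumption 2.** The radii are deterministic and positive, and $\epsilon_N\to0$.

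Discarding finitely many $N$, we take $\epsilon_N\le1$. The third assumption is the structural condition of BSS.

**Assumption 3.** There is $L\ge0$ such that, for every $N$ and all sample paths in $S$, the value of (2) is unchanged by requiring
$$\|x_t\|\le L\sup_{\zeta\in\cup_j\mathcal U_N^j}(1+\|\zeta\|)\quad\text{on }\textstyle\bigcup_j\mathcal U_N^j,\ \text{for all }t.$$

BSS verify it in this form for all their examples. Remark 1 in Appendix C treats the version that holds only for almost every data set.

Exact limits need some regularity, since Example 2 of BSS shows that $\widehat J_N$ can oscillate. In Section 4.3 we therefore replace Assumption 3 by a recourse condition. Let $\pi_k$ clip every coordinate to $[-k,k]$.

**Assumption 4.** There are $C\ge1$ and a Borel map $\phi:\mathbb X\times\mathbb R^d\to\mathbb X$, whose block $t$ depends only on $(u_{[t]},\zeta_{[t-1]})$, such that $F(u,\zeta):=f(\phi(u,\zeta),\zeta)$ is continuous on $\mathbb X\times\Xi$ and satisfies there:

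1. $F(u,\zeta)\le f(u,\zeta)$;
2. $|F(u,\zeta)|\le C(1+\|u\|+\|\zeta\|)^2$;
3. $F(\pi_ku,\zeta)\le F(u,\zeta)$ for all integers $k\ge C(1+\|\zeta\|)$.

Thus any proposed decisions can be repaired online, and very large decisions are useless. Appendix A checks this for the inventory models of BSS, including the one with binary variables.

### 4.2. Main result

Let $J_r=\inf_{x\in\mathcal X}\mathbb E[f(x(\xi),\xi);S_r]$, and let $J^\circ=\limsup_{r\to\infty}J_r$ along the integers. Choosing $\tilde S$ to be the part of $S_r$ on which a rule is feasible shows that $\underline J\le J^\circ$. If $S$ is bounded, then $J^\circ=J^*$.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) For every instance satisfying Assumption 3, almost surely,*
$$\underline J\le\liminf_N\widehat J_N\le\limsup_N\widehat J_N\le\bar J.\tag{3}$$

*(b) The radii are crowded before $\tau^*$.*

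*(c) For each $t<T$, the fraction of paths $j\le N$ that are $t$-isolated and have $\tau^*(\hat\xi^j)>t$ tends to zero almost surely.*

*When these conditions hold, $\underline J$ can be replaced by $J^\circ$ in (3). When they fail, some instance with a single decision variable in $[0,1]$ has $\underline J=J^*=\bar J$ and $\liminf_N\widehat J_N<J^*$ almost surely.*

*Proof.* See Appendix C. □

Let $t^\circ$ be the last $t$ with $D_t<d$, and put $D^\circ=D_{t^\circ}$.

**Corollary 1.** *Under Assumptions 1 and 2, the condition $N\epsilon_N^{D^\circ}\to\infty$ implies (a)–(c). If $\mathbb P$ has a density, it is equivalent to them.*

*Proof.* We have $\tau^*\le t^\circ+1$ almost surely. For $t\le t^\circ$, cover the histories of $S_r$ by $O(\epsilon_N^{-D_t})$ cells of diameter at most $\epsilon_N$. The cells of mass at most $M/N$ have total mass $O(M/(N\epsilon_N^{D_t}))\to0$. On the other cells, $Nm_t(\xi,\epsilon_N)>M$. Since $r$ and $M$ are arbitrary, (b) follows.

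With a density, $\tau^*=t^\circ+1$ almost surely. Lebesgue's differentiation theorem gives
$$m_t(\xi,\rho)/\rho^{D_t}\ \text{ has a limit in }(0,\infty)\text{ almost surely as }\rho\downarrow0.\tag{4}$$
Taking $t=t^\circ$ proves the converse. □

The radius of BSS satisfies $N\epsilon_N^d\to\infty$, so their Theorem 1 is a special case.

### 4.3. Exact limits

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold. If the radii are crowded before a stopping time $\sigma$ and sparse from a stopping time $\tau$, then almost surely*
$$J(\sigma)\le\liminf_N\widehat J_N\le\limsup_N\widehat J_N\le J(\tau).$$
*In particular, $\widehat J_N\to J(\tau)$ when $\sigma=\tau$.*

*Proof.* See Appendix D. □

The choice $\sigma=1$, $\tau=T$ is always available. The revelation time can also be random. Suppose the local dimensions $\dim_t(\xi)=\lim_{\rho\downarrow0}\log m_t(\xi,\rho)/\log\rho$ exist almost surely, and let $\epsilon_N=\kappa N^{-1/\beta}$. Then $Nm_t(\xi,\epsilon_N)=N^{1-\dim_t(\xi)/\beta+o(1)}$. For all but countably many $\beta>0$, Theorem 2 gives
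$$\widehat J_N\to J(\tau_\beta),\qquad \tau_\beta=T\wedge\min\{t:\dim_t(\xi)>\beta\}.$$

For distributions with a density, we also resolve the critical exponents.

**Theorem 3.** *Suppose Assumptions 1, 2 and 4 hold, $\mathbb P$ has a density, and $d_1,\dots,d_{T-1}\ge1$.*

*(a) Let $1\le s\le T$. Suppose $N\epsilon_N^{D_{s-1}}\to\infty$ and, if $s<T$, $N\epsilon_N^{D_s}\to0$. Then $\widehat J_N\to J(s)$ almost surely.*

*(b) Let $1\le s<T$. There is a deterministic, continuous, nondecreasing function $\Lambda_s$ on $(0,\infty)$, with $\Lambda_s(0+)=J(s)$ and $\Lambda_s(\infty)=J(s+1)$, such that*
$$N\epsilon_N^{D_s}\to\lambda\in(0,\infty)\quad\Longrightarrow\quad\widehat J_N\to\Lambda_s(\lambda)\ \text{ almost surely.}$$

*In particular, $\widehat J_N$ converges almost surely whenever $\epsilon_N=\kappa N^{-\alpha}$ with $\kappa,\alpha>0$.*

*Proof.* See Appendix E, which obtains $\Lambda_s$ as a limit of variational problems for Poisson samples. □

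Each individual instance therefore has an exact threshold, including the constant.

**Corollary 2.** *In the setting of Theorem 3, if $J(1)=J^*$, then $\widehat J_N\to J^*$ almost surely for all radii. Otherwise, let $s$ be the last stage with $J(s)<J^*$, and let $\lambda^*=\inf\{\lambda:\Lambda_s(\lambda)=J^*\}\in(0,\infty]$. Then*
$$\widehat J_N\to J^*\text{ almost surely}\iff\liminf_NN\epsilon_N^{D_s}\ge\lambda^*.$$

*Proof.* Theorem 2 places all limit points in $[J(1),J^*]$. For $\lambda<\lambda^*$, compare $\epsilon_N$ with $(\lambda/N)^{1/D_s}$. If $\epsilon_N$ is eventually larger, then $\liminf\widehat J_N\ge\Lambda_s(\lambda)$, and this bound tends to $J^*$ as $\lambda\uparrow\lambda^*$. If it is smaller infinitely often, then $\liminf\widehat J_N\le\Lambda_s(\lambda)<J^*$. □

### 4.4. An example with an explicit transition

Example 1 of BSS minimizes $\mathbb E[x_2(\xi_1)+2x_3(\xi_1,\xi_2)]$ subject to $x_2+x_3\ge\xi_1+\xi_2$ and $x_2,x_3\ge0$, with $\Xi=\mathbb R^2_+$. Let $\xi_1$ be uniform on $[0,1]$, and let $\xi_2$ be independent and uniform on $\{0,1\}$. Here the transition can be computed directly: if $N\epsilon_N\to\lambda\in(0,\infty)$, then
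$$\widehat J_N\to1+\frac{\lambda}{2\lambda+1}\quad\text{in probability},\qquad\text{whereas }J^*=\frac32.$$

Put $y=x_2-\zeta_1$. With the best $x_3$, the cost is $\zeta_1+\zeta_2+|y-\zeta_2|$, which gives $J^*$. Up to $O(\epsilon_N)$, $\widehat J_N$ is the sample mean of $\xi_1+\xi_2$ plus $N^{-1}\inf_y\sum_ja_j$, where
$$a_j=\sup\{|y(w)-\hat\xi^j_2|:w\ge0,\ |w-\hat\xi_1^j|\le\epsilon_N\}.$$

Join two paths if their second coordinates differ and their first coordinates are within $2\epsilon_N$. Every edge has $a_i+a_j\ge1$, so $\sum_ja_j$ is at least the matching number. Conversely, take a minimum vertex cover. Set $y=\hat\xi^j_2$ on the interval of each path outside the cover, and $y=0$ elsewhere. By König's theorem, this rule attains the matching number.

Sentenac et al. (2023, Theorem 1) consider $n$ independent uniform points on each side, joined at distances below $c/n$. They prove that the matching number divided by $n$ tends in probability to $c/(c+1/2)$. Apply this with $n=\lfloor N/2\rfloor$ and $c$ slightly above and below $\lambda$. Equalizing the two sides changes $o(N)$ vertices, and the formula follows.

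## 5. Choosing the Radius from Data

Condition (c) suggests a rule that needs no knowledge of the scale or the intrinsic dimension of the data. For $N\ge3$, let $\hat\epsilon_N$ be the smallest radius $\epsilon\ge e^{-N}$ at which at most $N/\log N$ paths are $t^\circ$-isolated.

**Proposition 1.** *Suppose Assumption 1 holds, and use the radius $\hat\epsilon_N$ in (2). If Assumption 3 holds for all radii in $(0,1]$ with a common $L$, then (3) holds almost surely. If Assumption 4 holds, then $\widehat J_N\to J^*$ almost surely.*

*Proof.* See Appendix F. □

## 6. Conclusion

The guarantee of BSS holds exactly when the histories in the data overlap for as long as the future remains uncertain. Under recourse, smaller radii make the method converge to an information relaxation or, at critical radii, to a value between two consecutive relaxations. We have treated the critical case only for distributions with a density, and we give no rates of convergence. Limits below the threshold for problems without recourse also remain open.

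## Appendix A: Verifying Assumption 4 in Examples

We use the variable names of BSS. In each case below, $F$ is continuous with linear growth, and the repair never raises the cost of a feasible decision. Only item 3 needs checking, with $C$ large enough.

**Example 1 of BSS.** Set $x_2=u_2^+$ and $x_3=(\zeta_1+\zeta_2-x_2)^+$. Lowering $x_2$ to a level $k\ge\zeta_1+\zeta_2$ lowers the cost.

**Section 7 of BSS.** Take positive parts of $Q_{10}$ and the $Q_{1r}$, and clip each $z_r$ to $\{0,1\}$. In order of $r$, set $Q_{2r}$ to the minimum of its proposed positive part, $\mathcal Mz_r$, and the remaining warehouse stock. Set $v_r$ to the maximum of its three lower bounds.

For $k\ge\max\{1,R\mathcal M,\max_r(\zeta_{1r}+\zeta_{2r})\}$, clipping leaves $z$ and $Q_2$ unchanged and can only lower $Q_{10}$. It lowers $Q_{1r}$ only within the range where $v_r=h(Q_{1r}-\zeta_{1r}-\zeta_{2r})$. Neither change raises the cost.

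**Section 8 of BSS.** Clip production to $[0,\bar x_t]$, compute inventories from the balance equations, and make each cost variable minimal. Then $F(\pi_ku,\zeta)=F(u,\zeta)$ for $k\ge\max_t\bar x_t$.

## Appendix B: Intermediary Results

Let $p_t(\xi,h)$ be the probability, given $\xi$, that $\xi'_{[t]}$ lies in the same cell as $\xi_{[t]}$ of the grid of mesh $h$.

**Lemma 1.** *Suppose $Nm_t(\xi,\epsilon_N)$ tends to $\infty$, or to $0$, in probability on an event. Then so do $Nm_t(\xi,c\epsilon_N)$ and $Np_t(\xi,c\epsilon_N)$, for every $c>0$.*

*Proof.* Call two cells neighbors if their indices differ by at most $\lceil\rho/h\rceil$ in each coordinate. A ball of radius $\rho$ centered in a cell is covered by the neighbors of that cell. Summing over cells gives
$$\mathbb E\big[m_t(\xi,\rho)/p_t(\xi,h)\big]\le(2\lceil\rho/h\rceil+1)^d.$$
Also $p_t(\xi,h)\le m_t(\xi,dh)$. Hence the ratio of any two quantities in the statement has bounded expectation, and Markov's inequality finishes the proof. □

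**Lemma 2.** *For a Borel set $E$, the fraction of paths that lie in $E$ and are $t$-isolated has mean $\mathbb E[(1-m_t(\xi,2\epsilon_N))^{N-1};E]$. It deviates from this mean by more than $\delta$ with probability at most $2e^{-c_dN\delta^2}$, where $c_d>0$ depends only on $d$.*

*Proof.* The formula for the mean follows from independence. If one path is deleted, the newly isolated histories are within $2\epsilon_N$ of its history and more than $2\epsilon_N$ apart. Comparing volumes shows that there are at most $3^d$ of them. Replacing a path thus changes the count by at most $2(3^d+1)$, and McDiarmid's inequality applies. □

The next lemma supplies the lower bounds in Theorems 1 and 2. Write $I_N=\{j\le N:\hat\xi^j\in S_r\}$.

**Lemma 3.** *Suppose Assumption 2 holds, the radii are crowded before $\tau$, and $\mathbb P(S_r)>0$. Almost surely,*
$$\liminf_N\frac1N\sum_{j\in I_N}\sup_{\zeta\in\mathcal U_N^j}g(x^N(\zeta),\zeta)\ \ge\ \inf_{x\in\mathcal X^\tau,\ Y\text{-valued}}\mathbb E[g(x(\xi),\xi);S_r]$$
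*holds simultaneously for:*

- *all products $Y$ of compact sets $Y_t\subseteq\mathbb X_t$;*
- *all lower semicontinuous $g:Y\times\Xi\to(-\infty,\infty]$ that are bounded below on bounded sets;*
- *all sequences of $Y$-valued rules $x^N\in\mathcal X$.*

*Proof.* **Step 1: a scenario tree inside the uncertainty sets.** Fix $z$ in the relative interior of $\Xi$, and let $V=\operatorname{span}(\Xi-z)$. Choose $\beta>0$ such that $z+v\in\Xi$ whenever $v\in V$ and $\|v\|\le\beta$.

Call a coordinate *free* if, as a functional on $V$, it is not a linear combination of earlier coordinates. Let $\Pi w$ be the unique element of $V$ with the same free coordinates as $w$. Then $\Pi$ is linear, lower triangular, and equal to the identity on $V$. Put
$$\theta_N=\frac{\epsilon_N}{1+r+\|z\|+\beta},\qquad h_N=\frac{\theta_N\beta}{d(1+\|\Pi\|)},\qquad q_N(\xi)=z+(1-\theta_N)\Pi([\xi]-z),$$
where $[\xi]=h_N\lfloor\xi/h_N\rfloor$ coordinatewise. For $\xi\in S_r$,
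$$q_N(\xi)=(1-\theta_N)\xi+\theta_N(z+v),\qquad v=\tfrac{1-\theta_N}{\theta_N}\Pi([\xi]-\xi)\in V,\qquad\|v\|\le\beta.$$
So $q_N(\xi)\in\Xi$ and $\|q_N(\xi)-\xi\|\le\epsilon_N$. Moreover, the first $t+1$ blocks of $x^N(q_N(\xi))$ depend only on the grid cell of $\xi_{[t]}$.

**Step 2: averages over cells.** Fix $t<T$. Let $\gamma$ be a bounded Borel function that vanishes on $\{\tau\le t\}$ and has $\mathbb E[\gamma(\xi)\mid\xi_{[t]}]=0$. We claim that
$$\Delta_N(\gamma):=\sum_Q\Big|\frac1N\sum_{j\le N}\gamma(\hat\xi^j)\mathbb 1\{\hat\xi^j_{[t]}\in Q\}\Big|\to0\quad\text{almost surely},$$
where $Q$ ranges over the cells of mesh $h_N$.

Assume $|\gamma|\le1$. For a cell of mass $p\ge M/N$, the inner average has mean zero and variance at most $p/N$. Its expected absolute value is therefore at most $p/\sqrt M$. Using the triangle inequality on the other cells,
$$\mathbb E\Delta_N(\gamma)\le M^{-1/2}+\mathbb P\big(\tau>t,\ Np_t(\xi,h_N)<M\big).$$
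Lemma 1 gives $\mathbb E\Delta_N(\gamma)\to0$. Changing one path changes $\Delta_N(\gamma)$ by at most $2/N$. McDiarmid's inequality and Borel–Cantelli prove the claim.

**Step 3: weak limits are nonanticipative.** Let $\mathbb P_r=\mathbb P(\cdot\mid S_r)$. For $t<T$ and $\psi$ in a countable dense subset of $C(S_r)$, put
$$\gamma_{\psi,t}=\mathbb 1_{S_r}\mathbb 1\{\tau>t\}\big(\psi-\mathbb E_r[\psi\mid\xi_{[t]}]\big).$$
This function satisfies the hypotheses of Step 2, and it equals $\psi-\mathbb E_r[\psi\mid\xi^\tau_{[t]}]$ almost surely under $\mathbb P_r$.

For each $\gamma_{\psi,t}$, fix a sequence of continuous approximations in $L^1(\mathbb P_r)$. Work on the probability-one event on which every $\Delta_N(\gamma_{\psi,t})$ tends to zero and the strong law holds on $S_r$ for the constant $1$, each $\psi$, and each absolute approximation error. This event does not depend on $Y$, $g$ or $(x^N)$.

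Let $\nu_N$ be the empirical law of the pairs $(x^N(q_N(\hat\xi^j)),\hat\xi^j)$ for $j\in I_N$. Pass to a subsequence that attains the lower limit in the statement and along which $\nu_N\to\nu$ weakly on the compact set $Y\times S_r$. If $(y,\xi)\sim\nu$, then $\xi\sim\mathbb P_r$.

For a continuous function $\varphi$ of $y_{[t+1]}$, Step 1 gives
$$\Big|\int\varphi\,\gamma_{\psi,t}\,d\nu_N\Big|\le\|\varphi\|_\infty\frac N{|I_N|}\Delta_N(\gamma_{\psi,t})\to0.$$
The continuous approximations allow passage to the limit, so $\int\varphi\gamma_{\psi,t}\,d\nu=0$. Equivalently,
$$\mathbb E_\nu\big[(\varphi-\mathbb E_\nu[\varphi\mid\xi^\tau_{[t]}])\,\psi\big]=0.$$
As the functions $\psi$ are dense, $\mathbb E_\nu[\varphi\mid\xi]=\mathbb E_\nu[\varphi\mid\xi^\tau_{[t]}]$. Thus $y_{[t+1]}$ and $\xi$ are conditionally independent given $\xi^\tau_{[t]}$.

**Step 4: removing randomization.** By Step 3, the conditional law of $y_{t+1}$ given $(y_{[t]},\xi)$ depends only on $(y_{[t]},\xi^\tau_{[t]})$. A probability kernel into a Borel space can be realized as a measurable function of its argument and an independent uniform variable (Kallenberg 2002, Lemma 3.22).

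Applying this stage by stage gives jointly measurable $Y$-valued rules $x^\omega\in\mathcal X^\tau$, $\omega\in[0,1]^T$. They satisfy $(x^\omega(\xi),\xi)\sim\nu$ when $\omega$ is uniform and independent of $\xi\sim\mathbb P_r$. By Fubini's theorem, $\mathbb P(S_r)\int g\,d\nu$ is at least the infimum in the statement.

On $Y\times\{\zeta\in\Xi:\|\zeta\|\le r+1\}$, write $g$ as an increasing limit of bounded Lipschitz functions $g_l$. Evaluate the $j$th supremum at $q_N(\hat\xi^j)$. Since $\epsilon_N\to0$, the lower limit in the statement is at least $\mathbb P(S_r)\int g_l\,d\nu$. Let $l\to\infty$. □

## Appendix C: Proof of Theorem 1 from Section 4.2

**(b) is equivalent to (c).** By Lemma 1, (b) holds if and only if
$$\mathbb E\big[(1-m_t(\xi,2\epsilon_N))^{N-1};\ \tau^*>t\big]\to0\quad\text{for all }t<T.\tag{5}$$
By Lemma 2 and Borel–Cantelli, (5) is equivalent to (c).

**The upper bound.** This argument is due to BSS and uses only $\epsilon_N\to0$. Let $x$ be feasible within distance $\rho$ of $S$, with $\bar{\mathbb E}[c\cdot x]<\infty$. For a fixed small $\epsilon\le\rho$, $\widehat J_N$ is eventually at most the sample mean of the worst costs of $x$ over balls of radius $\epsilon$. The strong law, followed by $\epsilon\downarrow0$, gives $\limsup\widehat J_N\le\bar{\mathbb E}[c\cdot x]$. Apply this along a minimizing sequence for $\bar J$.

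**(b) implies the lower bound.** The idea is to apply Assumption 3 to artificial data sets. Write $\ell_j(x)=\sup_{\zeta\in\mathcal U_N^j}f(x(\zeta),\zeta)$. Choose $C_0$ such that, for all $\rho\ge0$,
$$|c(\zeta)\cdot y|\le C_0(2+\rho)^2\quad\text{if }\|\zeta\|\le1+\rho\text{ and }\max_t\|y_t\|\le L(2+\rho).$$
Assumption 3, applied to $N$ copies of $\hat\xi^j$, shows that
$$\ell_j(x)\ge-C_0(2+\|\hat\xi^j\|)^2\quad\text{for every }x\in\mathcal X.\tag{6}$$

Fix an integer $r$ with $\mathbb P(S_r)>0$, and put $E_N=C_0N^{-1}\sum_je_r(\hat\xi^j)$. For large $N$, the set $I_N$ is nonempty. Suppose $\widehat J_N<\infty$, and take a rule $x$ whose cost is at most $\widehat J_N+1/N$.

Let $j_0$ minimize $\ell_j(x)$ over $I_N$, and replace every path outside $S_r$ by a copy of path $j_0$. On this new data set, $x$ costs at most $|I_N|^{-1}\sum_{j\in I_N}\ell_j(x)$. Assumption 3 provides a rule $x^N$ that costs at most $1/N$ more and has $\|x_t^N\|\le L(2+r)$ on the new uncertainty sets. Reset $x^N_t$ to zero wherever this bound fails. Applying (6) to the copies and to the removed paths gives
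$$\frac1N\sum_{j\in I_N}\ell_j(x^N)-E_N\le\frac N{|I_N|}\Big(\widehat J_N+\frac1N+E_N\Big)+\frac1N.$$
If $\widehat J_N=\infty$, this holds with $x^N=0$.

The function $f$ is lower semicontinuous and bounded below on bounded sets. Lemma 3 with $\tau=\tau^*$ therefore yields
$$\liminf_N\widehat J_N\ge\mathbb P(S_r)\big(J_r-C_0\mathbb Ee_r\big)-C_0\mathbb Ee_r.$$
Assumption 1 gives $\mathbb Ee_r\to0$. Hence $\liminf\widehat J_N\ge J^\circ\ge\underline J$.

**If (b) fails, so does (a).** Fix $t$ for which (5) fails, and put $\chi_N=(1-m_t(\xi,2\epsilon_N))^{N-1}$. For a coordinate $\xi^{(i)}$ and a rational $a$, let
$$Z=\xi^{(i)}-a,\qquad\delta_{i,a}=\min\big\{\mathbb E[Z^+\mid\xi_{[t]}],\ \mathbb E[Z^-\mid\xi_{[t]}]\big\}.$$
On $\{\tau^*>t\}$, some coordinate has a nondegenerate conditional law. The countably many events $\{\delta_{i,a}>1/l\}$ therefore cover this event up to a null set, and finitely many cover all but an arbitrarily small part of it. So for some $(i,a)$,
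$$3\eta:=\limsup_N\mathbb E[\chi_N\delta_{i,a}]>0.$$

Consider minimizing $\mathbb E[Zx_{t+1}]$ subject to $0\le x_{t+1}\le1$. Assumption 3 holds with $L=1$. Integrability of $Z$ gives $\underline J=J^*$. Lipschitz $[0,1]$-valued rules are dense in $L^2$ among feasible rules, so $\bar J=J^*$. Choose such a rule $\bar x$ with $\mathbb E[Z\bar x]\le J^*+\eta$.

Let $Z^j$ and $\bar x^j$ denote the values at path $j$. On the ball of radius $\epsilon_N$ about the history of each $t$-isolated path $j$, use the decision $\mathbb 1\{Z^j<0\}$. Elsewhere use $\bar x$. Then $\widehat J_N\le\Sigma_N+o(1)$ almost surely, where
$$\Sigma_N=\frac1N\sum_j\Big[Z^j\bar x^j-\mathbb 1\{j\text{ is }t\text{-isolated}\}\big(\bar x^j(Z^j)^++(1-\bar x^j)(Z^j)^-\big)\Big].$$
Conditioning on the histories gives $\mathbb E\Sigma_N\le J^*+\eta-\mathbb E[\chi_N\delta_{i,a}]$.

Apply Fatou's lemma to $\Sigma_N+N^{-1}\sum_j|Z^j|\ge0$. With the strong law, this gives $\mathbb E\liminf\Sigma_N\le J^*-2\eta$. The lower limit is invariant under finite permutations of the paths, so it is almost surely constant by the Hewitt–Savage law. Thus $\liminf\widehat J_N\le J^*-2\eta$ almost surely. □

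**Remark 1.** Suppose Assumption 3 holds only for almost every data set, and the radii are strictly decreasing, as in BSS. The lower bound survives with one change. Give each artificial data set $N+1$ paths. In place of exact copies of a path, draw points from $\mathbb P$ conditioned to lie within $\epsilon_N-\epsilon_{N+1}$ of it. By Fubini's theorem, the assumption applies to almost every such data set. Its uncertainty sets lie inside the old ones, and Lemma 3 is applied with the radii $\epsilon_{N+1}$, which are also crowded.

## Appendix D: Proof of Theorem 2 from Section 4.3

### D.1. Reduction to finitely many decisions

Replacing $f$ by $F$ changes neither $\widehat J_N$ nor any $J(\tau)$. Indeed, $F\le f$, and the map $u\mapsto\phi(u(\cdot),\cdot)$ preserves $\mathcal X^\tau$.

Let $k_r=\lceil C(2+r)\rceil$. Items 2 and 3 of Assumption 4 give a constant $C_1$, independent of $r$, such that for $u\in\mathbb X$, $\xi\in S$, and $\zeta\in\Xi$ with $\|\zeta-\xi\|\le1$,
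$$F(u,\zeta)\ge-C_1(2+\|\xi\|)^2,\qquad F(\pi_{k_r}u,\zeta)\le\begin{cases}F(u,\zeta),&\xi\in S_r,\\ C_1e_r(\xi),&\xi\notin S_r.\end{cases}\tag{7}$$
For the first inequality, clip $u$ at the level $\lceil C(2+\|\xi\|)\rceil$. In particular, all the optimal values are finite.

**Lemma 4.** *Suppose Assumptions 1 and 4 hold, and let $\eta>0$. There are a product $K$ of finite sets $K_t\subset\mathbb X_t$, a number $r$, and a Borel function $G$ on $K\times\mathbb R^d$ that takes finitely many values and vanishes for $\xi\notin S_r$, with the following property. Taking infima over $K$-valued rules, set*
$$\widehat W_N=\inf_{u\in\mathcal X}\frac1N\sum_j\max_{\zeta\in\mathcal U_N^j}G(u(\zeta),\hat\xi^j),\qquad W(\tau)=\inf_{u\in\mathcal X^\tau}\mathbb EG(u(\xi),\xi).$$
*Then $|W(\tau)-J(\tau)|\le\eta$ for all $\tau$, and $\limsup|\widehat W_N-\widehat J_N|\le\eta$ almost surely whenever $\epsilon_N\to0$.*

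*Proof.* Choose $r$ with $C_1\mathbb Ee_r\le\eta/2$, and let $Y=\pi_{k_r}\mathbb X$. Since $Y\times S_r$ is compact, there is $\delta\in(0,1]$ such that $|F(u',\zeta)-F(u,\xi)|\le\eta/4$ whenever $u,u'\in Y$, $\xi\in S_r$, $\zeta\in\Xi$, $\|u-u'\|\le\delta$ and $\|\zeta-\xi\|\le\delta$.

Let $\varrho$ apply $\pi_{k_r}$ and then round the continuous coordinates to a finite grid in $Y$, with rounding error at most $\delta$. Put $K=\varrho(\mathbb X)$. On $K\times S_r$, let $G$ be $F$ rounded down to a multiple of $\eta/4$.

Let $\xi\in S$ and $\zeta\in\Xi$ with $\|\zeta-\xi\|\le\delta$. By (7), for $u\in\mathbb X$ and $a\in K$,
$$G(\varrho u,\xi)\le F(u,\zeta)+\tfrac\eta2+C_1e_r(\xi),\qquad F(a,\zeta)\le G(a,\xi)+\tfrac\eta2+C_1e_r(\xi).$$
The map $\varrho$ acts coordinatewise, so it preserves each class of rules. Taking expectations or sample means proves the lemma. □

### D.2. Proof of Theorem 2

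**Lower bound.** Take $1/N$-optimal rules for (2) with cost $F$, clip them at $k_r$, and apply Lemma 3 with $g=F$. By (7),
$$\liminf_N\widehat J_N\ge\inf_{u\in\mathcal X^\sigma}\mathbb E[F(\pi_{k_r}u(\xi),\xi);S_r]-C_1\mathbb Ee_r\ge J(\sigma)-2C_1\mathbb Ee_r.$$
Let $r\to\infty$.

**Upper bound.** By Lemma 4, it suffices to prove $\limsup\widehat W_N\le\mathbb EG(u(\xi),\xi)$ for each $K$-valued $u\in\mathcal X^\tau$.

On $\{\tau>t\}$, the decision $u_{t+1}$ equals a Borel function $v_{t+1}$ of $\xi_{[t]}$. Fix $\delta>0$. Choose compact subsets of the finitely many level sets of $v_{t+1}$ whose union $E_t$ has $\mathbb P(\xi_{[t]}\in E_t)\ge1-\delta$. These subsets are at positive distance from each other. Let $v'_{t+1}$ take the value attached to the nearest subset, with ties broken in a fixed order.

Define a rule $u^N\in\mathcal X$ as follows. If $\zeta_{[t]}$ is within $\epsilon_N$ of the history of a $t$-isolated path $j$, set $u^N_{t+1}(\zeta_{[t]})=u_{t+1}(\hat\xi^j)$. Otherwise use $v'_{t+1}(\zeta_{[t]})$.

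Call path $j$ *good* if, for every $t<T$, its history lies in $E_t$ and it is $t$-isolated whenever $\tau(\hat\xi^j)\le t$. For large $N$, every good path has $u^N\equiv u(\hat\xi^j)$ on $\mathcal U^j_N$. At a stage where the path is isolated, this holds by definition. At any other stage $t<\tau(\hat\xi^j)$, and the ball about its history meets no isolated ball. On that ball, $v'_{t+1}$ equals $v_{t+1}(\hat\xi^j_{[t]})$.

Sparseness, Lemmas 1 and 2, and the strong law show that the fraction of paths that are not good has upper limit at most $T\delta$. Hence
$$\limsup_N\widehat W_N\le\mathbb EG(u(\xi),\xi)+2T\delta\max|G|.$$
Let $\delta\downarrow0$. □

## Appendix E: Proof of Theorem 3 from Section 4.3

Part (a) follows from (4) and Theorem 2 with $\sigma=\tau=s$.

For part (b), put $D=D_s$. Fix $\eta$, take $K,G,r$ from Lemma 4, and let $B=\max|G|$. Define
$$H(a_1,\dots,a_{s+1},\xi)=\min_{a_{s+2},\dots,a_T}G(a,\xi).$$
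As $\xi$ ranges over $S_r$, the function $H(\cdot,\xi)$ runs through a finite list $(H_i)$. Call $i$ the *type* of $\xi$. Let $g_i$ be the density on $\mathbb R^D$ of the measure $\mathbb P(\xi_{[s]}\in\cdot\,,\ \xi\in S_r,\ \text{type }i)$. These densities have bounded support, and $\int\sum_ig_i\le1$.

**Step 1: a lattice problem.** Fix an integer $k>2d$, and let $\Gamma=\{v\in\mathbb Z^D:\|v\|\le k\}$. For a mesh $h$, put $z^j=\lfloor\hat\xi^j_{[s]}/h\rfloor$ and
$$M_N(h)=\min_a\frac1N\sum_j\max_{v\in\Gamma}H(a(z^j+v),\hat\xi^j).$$
Here $a=(a_1,\dots,a_{s+1})$, and $a_t:\mathbb Z^{D_{t-1}}\to K_t$ is applied to the corresponding history. We claim that, almost surely,
$$M_N\Big(\frac{\epsilon_N}{k+d}\Big)-o(1)\le\widehat W_N\le M_N\Big(\frac{\epsilon_N}{k-d}\Big)+o(1).\tag{8}$$

For the left inequality, take $h=\epsilon_N/(k+d)$. Given a rule $u$, set $a(z)=u_{[s+1]}(hz)$. Replacing the history $\hat\xi^j_{[s]}$ by $h(z^j+v)$ moves the path by at most $h(k+d)=\epsilon_N$. The new point lies in $\mathcal U_N^j$ whenever the full ball about $\hat\xi^j$ lies in $\Xi$. This holds for all but a vanishing fraction of paths, because the boundary of a convex set is Lebesgue-null. Since $G\ge H$, the inequality follows.

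For the right inequality, take $h=\epsilon_N/(k-d)$. Given $a$, set $u_{[s+1]}(\zeta)=a(\lfloor\zeta_{[s]}/h\rfloor)$. On $\mathcal U^j_N$, the argument of $a$ lies in $z^j+\Gamma$. If $s+1=T$, this suffices.

Otherwise $N\epsilon_N^{D_{s+1}}\to0$. By (4) and Lemma 2, all but a vanishing fraction of paths are $(s+1)$-isolated. When $\zeta_{[s+1]}$ is within $\epsilon_N$ of the history of such a path $j$, choose the remaining decisions to attain $H(u_{[s+1]}(\zeta),\hat\xi^j)$. Elsewhere use fixed decisions. These choices depend only on $\zeta_{[s+1]}$, which proves (8).

**Step 2: blocks.** In Steps 2–4, let $h=h_N$ satisfy $Nh^D\to\mu\in(0,\infty)$. Put $R=k^2$, and split $\mathbb Z^D$ into the blocks $Rb+\{0,\dots,R-1\}^D$, $b\in\mathbb Z^D$. Call a site $z\in\{0,\dots,R-1\}^D$ *inner* if all its coordinates lie in $[k,R-1-k]$. The fraction of sites that are not inner is at most $2D/k$.

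A stage-$t$ *pattern* is a map $\alpha_t:\{0,\dots,R-1\}^{D_{t-1}}\to K_t$. There are finitely many patterns. Choosing the lattice rule $a_t$ is the same as choosing one pattern $\alpha_t(b_{[t-1]})$ for each history of block indices.

For $\alpha=(\alpha_1,\dots,\alpha_s)$ and an array of counts $n=(n(z,i))$, let
$$\Psi(\alpha,n)=\min_{\alpha_{s+1}}\sum_{z\text{ inner}}\sum_in(z,i)\max_{v\in\Gamma}H_i\big((\alpha,\alpha_{s+1})(z+v)\big).$$
Then $\Psi(\alpha,0)=0$, and $\Psi$ is $B$-Lipschitz in $n$ for the $\ell_1$-norm.

Let $n_b(z,i)$ count the paths in $S_r$ of type $i$ with $z^j=Rb+z$. Let $\beta_N$ be the fraction of all paths that lie in $S_r$ and occupy sites that are not inner. Once these paths are dropped, the pattern $\alpha_{s+1}(b)$ affects only block $b$. Therefore
$$\Big|M_N(h)-\min_{\alpha(\cdot)}\frac1N\sum_b\Psi(\alpha(b),n_b)\Big|\le B\beta_N,\tag{9}$$
where $\alpha_t(b)$ depends only on $b_{[t-1]}$, for $t\le s$.

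**Step 3: concentration.** Only the blocks that meet the histories of $S_r$ matter. The logarithm of the number of choices of $\alpha(\cdot)$ is thus $O(h^{-D_{s-1}})=o(N)$. For each choice, changing one path changes the normalized sum in (9) by at most $2B/N$. McDiarmid's inequality, a union bound and Borel–Cantelli allow us to replace this sum by its expectation. The error tends to zero almost surely, uniformly in $\alpha(\cdot)$.

Replacing the sample size by an independent Poisson variable of mean $N$ changes each expectation by at most $B/\sqrt N$. The counts then become independent Poisson variables with means
$$\theta_b(z,i)=N\int_{h(Rb+z)+[0,h)^D}g_i.$$
Let $\Phi(\alpha,\theta)$ be the expectation of $\Psi(\alpha,n)$ for independent Poisson counts with means $\theta$. Then $\Phi(\alpha,0)=0$. Coupling the Poisson variables shows that $\Phi$ is $B$-Lipschitz in $\theta$ for the $\ell_1$-norm.

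**Step 4: the continuum limit.** For $w\in\mathbb R^D$, put $b(w)=\lfloor w/(Rh)\rfloor$. For each $(z,i)$,
$$\theta_{b(w)}(z,i)\to\mu g_i(w)\quad\text{in }L^1(dw).\tag{10}$$
This is clear when $g_i$ is continuous with compact support. It extends to integrable $g_i$ because the linear map $g_i\mapsto\theta_{b(\cdot)}(z,i)$ has norm at most $N(Rh)^D$ on $L^1$, and this sequence is bounded.

Write $g(w)$ for the array whose $(z,i)$ entry is $g_i(w)$. Each block has volume $(Rh)^D$. By (10), uniformly in $\alpha(\cdot)$,
$$\frac1N\sum_b\Phi(\alpha(b),\theta_b)=\frac1{\mu R^D}\int\Phi\big(\alpha(b(w)),\mu g(w)\big)\,dw+o(1).$$
We claim that the minimum of the right side converges to
$$\Theta_k(\mu)=\inf_{\alpha(\cdot)}\frac1{\mu R^D}\int\Phi\big(\alpha(w),\mu g(w)\big)\,dw,\tag{11}$$
where each $\alpha_t$ is now any Borel pattern-valued function of $w_{[t-1]}$.

Maps that are constant on blocks are admissible in (11), which gives one inequality. For the other, approximate the level sets of each $\alpha_t$ from inside by compact sets. On a fine enough grid, no block meets two of them. So $\alpha$ agrees with an admissible block-constant map outside a set of arbitrarily small mass under $\sum_ig_i(w)\,dw$. The normalized integrand is bounded in absolute value by $B\sum_ig_i(w)$, which proves the claim.

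Equation (10) and McDiarmid's inequality also give $\limsup\beta_N\le2D/k$ almost surely. Hence
$$\limsup_N|M_N(h_N)-\Theta_k(\mu)|\le2BD/k\quad\text{almost surely}.\tag{12}$$
For $\mu<\mu'$, the Lipschitz bound on $\Phi$ and the identity $\Phi(\alpha,0)=0$ yield
$$|\Theta_k(\mu')-\Theta_k(\mu)|\le2B\frac{\mu'-\mu}{\mu'}\le2B\log\frac{\mu'}\mu.\tag{13}$$
This bound is uniform in $k$.

**Step 5: existence of the limit.** The two meshes in (8) correspond to $\mu=\lambda(k\pm d)^{-D}$. Combining (8), (12) and (13) gives
$$\limsup_N\big|\widehat W_N-\Theta_k(\lambda k^{-D})\big|\le\frac{2BD}k+2BD\log\frac k{k-d}.$$
The right side tends to zero as $k\to\infty$. So $\lim_k\Theta_k(\lambda k^{-D})$ exists and is the almost-sure limit of $\widehat W_N$. By (13), it is continuous in $\lambda$.

By Lemma 4, these limit functions converge uniformly in $\lambda$ as $\eta\downarrow0$. Their limit $\Lambda_s$ is continuous, and $\widehat J_N\to\Lambda_s(\lambda)$ almost surely. The function $\Lambda_s$ is nondecreasing because $\widehat J_N$ is nondecreasing in the radius.

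**Step 6: the endpoints.** The error bounds above are measurable, so the convergence also holds in probability. Choose $N_1<N_2<\cdots$ with $\log N_l\ge l$ such that, at the radius $(l/N_l)^{1/D}$,
$$\mathbb P\big(|\widehat J_{N_l}-\Lambda_s(l)|>1/l\big)\le2^{-l}.$$
Set $\epsilon_N=(l/N)^{1/D}$ for $N_l\le N<N_{l+1}$. Then $N\epsilon_N^D\to\infty$ and $N\epsilon_N^D\le\log N$, so part (a) gives $\widehat J_N\to J(s+1)$. By Borel–Cantelli, $\Lambda_s(l)\to J(s+1)$. The same argument with $N\epsilon_N^D=1/l$ gives $\Lambda_s(1/l)\to J(s)$. □

## Appendix F: Proof of Proposition 1 from Section 5

We place $\hat\epsilon_N$ between two deterministic sequences. Isolation refers throughout to stage $t^\circ$.

At radius $1/\log N$, comparing volumes shows that at most $(1+\log^2N)^d$ isolated paths have norm at most $\log N$. By Assumption 1 and the strong law, only $O(N/\log^2N)$ paths have larger norm. Hence $\hat\epsilon_N\le1/\log N$ eventually, almost surely.

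Let $i_N(\epsilon)=\mathbb E(1-m_{t^\circ}(\xi,2\epsilon))^{N-1}$, which is nonincreasing and right-continuous in $\epsilon$. Let $\epsilon'_N$ be the smallest $\epsilon\ge e^{-N}$ with $i_N(\epsilon)\le2/\log N$.

If $\epsilon_N'/2<e^{-N}$, then $\hat\epsilon_N\ge\epsilon'_N/2$ by definition. Otherwise $i_N(\epsilon_N'/2)>2/\log N$, and Lemma 2 gives $\hat\epsilon_N\ge\epsilon'_N/2$ except with probability at most $2\exp(-c_dN/\log^2N)$. By Borel–Cantelli, almost surely,
$$\epsilon'_N/2\le\hat\epsilon_N\le1/\log N\quad\text{for all large }N.$$

Both deterministic sequences therefore tend to zero. Since $i_N(\epsilon_N')\to0$ and $m_t\ge m_{t^\circ}$ for $t\le t^\circ$, Lemma 1 shows that the radii $\epsilon_N'/2$ are crowded before $\tau^*$. So are the radii $1/\log N$, by Corollary 1.

Apply Theorem 1 to both sequences, or, under Assumption 4, Theorem 2 with $\sigma=\tau^*$ and $\tau=T$. Monotonicity of $\widehat J_N$ in the radius completes the proof. □
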